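# Grasping and Fixturing with k Contacts: A Sharp Steinitz Theorem for Minkowski Sums

Claude

*Autonomous unpublished manuscript*

**Abstract** When the force at every contact is limited, the wrenches that a grasp can resist form a Minkowski sum of convex sets. The quality of the grasp is the radius of the largest origin-centered ball in this sum. Schulman, Goldberg and Abbeel relaxed the choice of $k$ contacts to a linear program in which contacts may be used fractionally. We determine how much quality can be lost in returning to $k$ whole contacts. For every dimension $d\ge3$ and every $k$, the worst-case relative loss lies between $\frac12k^{-2/d}$ and $Ck^{-2/d}$, where $C$ is an absolute constant. The upper bound holds for all compact convex wrench sets containing the origin, whatever their number, sizes or conditioning. The lower bound needs only segments. Behind the upper bound is a uniform version of the Shapley–Folkman lemma: at the cost of $(C/\varepsilon)^{(d-2)/2}$ extra contacts, a single selection reaches, within $\varepsilon$, every wrench in a given unit ball that the fractional grasp reaches. This exponent is optimal, and it is the exponent for approximating convex cones rather than convex bodies. For $d\ge5$ we also prove a version in which each finger or towing vehicle has its own list of positions.

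## 1 Introduction

A fragile part is held safely by spreading the load over many contacts, none of which presses hard. Each contact can produce a convex set of wrenches, and together the contacts produce the Minkowski sum of these sets. The metric $Q_\infty$ of Ferrari and Canny [9] is the radius of the largest ball about the origin in the sum. The designer wants to know how large $Q_\infty$ can be made with $k$ contacts.

Schulman, Goldberg and Abbeel [19] gave two methods for this problem. The guarantee for their greedy method requires more than $k$ contacts. Their exact method is a branch-and-bound search driven by a linear relaxation. The search was unexpectedly fast in their experiments, but they gave no bound on the accuracy of the relaxation.

Such a bound is hard to obtain because a contact can push but cannot pull. The Minkowski sum may be enormous while the origin lies close to its boundary. An error that is small compared with the sum, or even with one contact, can then destroy force closure. We need an error that is small compared with the inscribed ball.

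We prove the following, for compact convex wrench sets in $\mathbb R^d$ that contain the origin.

- For $d\ge3$, some $k$ contacts achieve a fraction $1-Ck^{-2/d}$ of the relaxed optimum. This is sharp up to the absolute constant $C$, simultaneously in $d$ and $k$. The loss is of order $k^{-2/3}$ in planar wrench space ($d=3$) and $k^{-1/3}$ in spatial wrench space ($d=6$).
- For $d\ge3$, any fractional grasp can be rounded with $(C/\varepsilon)^{(d-2)/2}$ extra contacts so as to preserve, to relative accuracy $\varepsilon$, all of its wrenches in a prescribed ball. The ball can be centered anywhere, which allows for a dead load.
- For $d\ge5$, a similar statement holds when each finger chooses from its own list. Here the sets need not contain the origin.

These are existence theorems. We do not optimize the constants or analyze running time.

## 2 Related Work

Quantitative Steinitz theorems concern the convex hull, and hence the metric $Q_1$. They go back to Bárány, Katchalski and Pach [3]; see [10] for a polynomial bound with $2d$ points. Kirkpatrick, Mishra and Yap [11] showed that keeping $k$ points loses a fraction of order $k^{-2/(d-1)}$ of the radius in the worst case, for fixed $d$ and large $k$. Theorem 1 below is the counterpart of their theorem for $Q_\infty$.

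The Shapley–Folkman lemma [20] rounds a fractional grasp with about $d$ extra contacts if only one wrench has to be reached. Its proof can be applied jointly to the vertices of an inscribed polytope. That costs $(C/\varepsilon)^{(d-1)/2}$ extra contacts and gives a loss of order $k^{-2/(d+1)}$, the best general bound that we know how to obtain from earlier results. Any polytope approximating a ball has that many vertices, up to the value of $C$, so the sharp exponent requires a different argument.

Sums of symmetric segments can be approximated by few reweighted summands, both in fixed dimension [5, 13] and in high dimension, where Reis and Rothvoss [16] recently obtained linear size. Unweighted selection is well understood for sums of quadratic forms [1]. In these results the error is relative to the whole sum, which is symmetric. From Matoušek [13] we take the method of removing summands by repeated partial coloring.

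Our geometric step uses the cap covering technique of Ewald, Larman and Rogers [8] and Bárány and Larman [4]. The use of polar volumes to keep covering bounds singly exponential in $d$ follows [2, 15].

## 3 Background: Relaxed Grasps and Convex Geometry

Let $W_1,\dots,W_N\subset\mathbb R^d$ be nonempty compact convex sets. They contain the origin unless we say otherwise. A frictionless contact is a segment $[0,w_i]$. Let $B$ be the Euclidean unit ball and $\omega_d$ its volume. We write $h_K(y)=\max_{x\in K}y^Tx$, with $h_\emptyset=-\infty$, and $h_i=h_{W_i}$. For weights $z_i\ge0$, put

$$Z(z)=\sum_i z_iW_i,\qquad\text{so that}\qquad h_{Z(z)}=\sum_i z_ih_i. \tag{1}$$

For a set $S$ of indices, put $Z(S)=\sum_{i\in S}W_i$. The residual radius $r_{\rm res}(K)$ is the largest $r$ with $rB\subseteq K$, and $Q_\infty(S)=r_{\rm res}(Z(S))$. The selection problem and its relaxation are

$$\mathrm{OPT}_k=\max_{|S|=k}Q_\infty(S),\qquad \mathrm{LP}_k=\max\Big\{r_{\rm res}(Z(z)) : z\in[0,1]^N,\ \sum_iz_i=k\Big\}. \tag{2}$$

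The second is the relaxation of [19] without discretization of the sphere. Let $\gamma(d,k)$ be the supremum of $1-\mathrm{OPT}_k/\mathrm{LP}_k$ over all instances in $\mathbb R^d$ with $N\ge k$ and $\mathrm{LP}_k>0$.

Throughout, $d\ge3$ and

$$\kappa=(d-2)/2.$$

The letter $C$ denotes absolute constants. We write $X\lesssim Y$ if $X\le C^dY$. Since $d\le6\kappa$, a bound $X\lesssim\varepsilon^{-\kappa}$ has the form $X\le(C/\varepsilon)^\kappa$.

For a unit vector $y$, the *depth* of $x\in K$ is $h_K(y)-y^Tx$. The *cap* $K(y,t)$ consists of the points of depth at most $t$. If $K$ is convex and $p$ has depth zero, then

$$K(y,\lambda t)\subseteq p+\lambda\big(K(y,t)-p\big)\qquad(\lambda\ge1). \tag{3}$$

### Results that we use

Let $K$ be a convex body with centroid at the origin, and let $M$ be an origin-symmetric convex body with polar $M^\circ$. Then

$$\operatorname{vol}(K\cap-K)\ge2^{-d}\operatorname{vol}K,\qquad \operatorname{vol}(K-K)\le4^d\operatorname{vol}K, \tag{4}$$

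$$\omega_d^2\lesssim\operatorname{vol}M\cdot\operatorname{vol}M^\circ\le\omega_d^2. \tag{5}$$

These are the inequalities of Milman–Pajor [14], Rogers–Shephard [17], Bourgain–Milman [6] and Blaschke–Santaló [18].

We also use the partial coloring theorem of Lovett and Meka [12]. Suppose that $v_j\in\mathbb R^n$ and $\lambda_j\ge0$ satisfy

$$\sum_j e^{-\lambda_j^2/16}\le n/16. \tag{6}$$

Then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\chi^Tv_j|\le\lambda_j\|v_j\|_2$ for all $j$. Their statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. Compactness gives this form, with countably many constraints. A homogeneous linear equation is a constraint with $\lambda_j=0$.

## 4 The Gap Between Relaxed and True Grasps

**Theorem 1.** *For all $d\ge3$ and $k\ge1$,*

$$\tfrac12k^{-2/d}\le\gamma(d,k)\le Ck^{-2/d}. \tag{7}$$

*The lower bound holds even if every $W_i$ is a segment $[0,w_i]$.*

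Taking $z_i=k/N$ gives the Steinitz form of this statement. If the sum of all $N$ sets contains $rB$, then the sum of some $k$ of them has residual radius at least $(1-Ck^{-2/d})\frac kN r$.

The upper bound comes from a rounding theorem that assumes nothing about the position of the origin in the sum.

**Theorem 2.** *Let $d\ge3$, $0<\varepsilon\le1$ and $z\in[0,1]^N$, and let $c+rB$ be any ball. There is a set $S$ with*

$$|S|\le\sum_iz_i+(C/\varepsilon)^{\kappa},\qquad Z(z)\cap(c+rB)\subseteq Z(S)+\varepsilon rB. \tag{8}$$

For the third result, partition the indices into *menus*. A *mixed choice* is a vector $z\ge0$ whose coordinates sum to one on each menu. A coordinate is *fractional* if it lies in $(0,1)$.

**Theorem 3.** *Let $d\ge5$ and $0<\varepsilon\le1$, and let the $W_i$ be nonempty compact convex sets, not necessarily containing the origin. For every mixed choice $z$ and every ball $c+rB$, there is a mixed choice $z'$ with at most $(C/\varepsilon)^\kappa$ fractional coordinates such that*

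$$Z(z)\cap(c+rB)\subseteq Z(z')+\varepsilon rB. \tag{9}$$

Section 7 shows that the exponent $\kappa$ is optimal in both theorems.

*Proof of the upper bound in Theorem 1.* Let $C_0\ge1$ be the constant in Theorem 2, and put $\varepsilon=C_0k^{-2/d}$. We may assume $\varepsilon<1$. Let $z$ attain $\mathrm{LP}_k$, and apply Theorem 2 to $(1-\varepsilon)z$ with $c=0$ and $r=(1-\varepsilon)\mathrm{LP}_k$. Then

$$|S|\le(1-\varepsilon)k+k^{1-2/d}\le k,\qquad rB\subseteq Z(S)+\varepsilon rB.$$

Comparing support functions gives $Q_\infty(S)\ge(1-\varepsilon)^2\mathrm{LP}_k$. Adding contacts until $|S|=k$ cannot lower the quality. ∎

## 5 Directions in Wrench Space as a Covering Problem

We will enclose the prescribed ball in a polytope and distinguish two kinds of directions. In the first kind, an adequate wrench can be found on a facet of the polytope. Facets have dimension $d-1$, so few wrenches serve all of these directions.

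**Proposition 1** (Bronshtein and Ivanov [7])**.** *Let $0<\delta\le1$. A compact convex set $K$ that lies in a hyperplane and in a ball of radius 6 has a subset $X$ with $|X|\lesssim\delta^{-\kappa}$ and $h_X\ge h_K-\delta$ on unit vectors.*

*Proof.* See appendix.

We divide the remaining directions into sets on which all the summands behave well together.

**Definition.** A set $Y$ of unit vectors is a *$t$-patch* for weights $a\ge0$ if there are a norm $\|\cdot\|$, vectors $p_i$ and numbers $L_i\ge0$ such that:

- $\|y\|\le1$ for all $y\in Y$;
- the function $y\mapsto h_i(y)-y^Tp_i$ is $L_i$-Lipschitz on $Y$ in this norm;
- $\sum_ia_iL_i\le t$.

A $t$-patch for $a$ is also a $t$-patch for any smaller weights.

Covering the boundary of a unit ball takes about $t^{-(d-1)/2}$ caps of depth $t$. The next proposition gains a factor $\sqrt t$ when every cap is long in some direction. It also turns the resulting cover into a cover by patches.

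**Proposition 2.** *Let $K=Z(a)$ and $0<t\le\rho$. Let $Y$ be a set of unit vectors, each with a number $t_y\in[t,2t]$. Suppose that the caps $K(y,t_y)$, $y\in Y$, have diameter at least $\rho/12$ and lie in a common ball of diameter $\rho$. Then $Y$ is a union of $\lesssim(\rho/t)^\kappa$ sets, each a $C^dt$-patch for $a$.*

*Proof.* See appendix.

## 6 A Rounding Procedure

We work with mixed choices. This includes the setting of Theorem 2: contact $i$ becomes the menu $\{W_i,\{0\}\}$ with weights $z_i$ and $1-z_i$. The *fractional part* of $z$ is the vector $a$ with $a_i=z_i$ on fractional coordinates and $a_i=0$ elsewhere. Put $\beta=\frac12+\frac1d$.

**Proposition 3.** *There is an absolute constant $C_1$ with the following property. Let $z$ be a mixed choice with at most $m$ fractional coordinates and fractional part $a$. Suppose we are given $q$ linear forms in $z$, finitely many $t_\ell$-patches $Y_\ell$ for $a$, and integers $n_\ell\ge1$ with*

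$$q+\sum_\ell n_\ell\le C_1^{-d}m.$$

*Then some mixed choice $z'$ has at most $2^{-d}m$ fractional coordinates, agrees with $z$ on the forms and on the integral coordinates of $z$, and satisfies*

$$|h_{Z(z')}(y)-h_{Z(z)}(y)|\lesssim t_\ell\, n_\ell^{-\beta}\qquad(y\in Y_\ell). \tag{10}$$

*Proof.* See appendix.

### One phase

Set

$$b=\tfrac25\ \ (d=3),\qquad b=\tfrac47\ \ (d=4),\qquad b=1\ \ (d\ge5),\qquad \nu=b/\beta.$$

The three values of $\nu$ are $12/25$, $16/21$ and $2d/(d+2)$. In every case $\kappa-\nu\ge1/50$. When $b=1$, we read $s^{1-b}$ as 1.

**Proposition 4.** *There is an absolute constant $C_2$ with the following property. Let $0<\delta\le1$ and $m\ge(C_2/\delta)^\kappa$. Let $z$ be a mixed choice with at most $m$ fractional coordinates and fractional part $a$. Put*

$$T=Z(z)\cap(c+B),\qquad s(y)=h_{Z(a)}(y).$$

*Then some mixed choice $z'$ has at most $2^{-d}m$ fractional coordinates, agrees with $z$ on up to $d$ prescribed linear forms, and satisfies, for each unit vector $y$, at least one of*

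$$h_{Z(z')}(y)\ge h_T(y)-2\delta, \tag{11}$$

$$h_{Z(z')}(y)\ge h_{Z(z)}(y)-\delta^b s(y)^{1-b}. \tag{12}$$

*Proof.* We choose forms and patches for Proposition 3. Write $Z=Z(z)$ and $A=Z(a)$. Let $P$ be a polytope with $B\subseteq P\subseteq2B$ and at most $5^d$ facets. It can be obtained from the tangent halfspaces at a $\frac12$-net of the sphere.

*Directions served by facets.* Let $F$ be the set of points of $Z$ on the boundary of $c+P$ or of $c+3P$. Apply Proposition 1 to the intersection of $Z$ with each facet. This gives $X\subseteq Z$ with $|X|\lesssim\delta^{-\kappa}$ and $h_X\ge h_F-\delta$ on unit vectors.

Write each $x\in X$ as $\sum_iz_iw_i(x)$ with $w_i(x)\in W_i$, and require $\sum_iz_i'w_i(x)=x$. Including the prescribed forms, this uses $\lesssim\delta^{-\kappa}$ linear forms. It ensures $X\subseteq Z(z')$, so (11) holds whenever $h_F(y)\ge h_T(y)-\delta$.

Integral coordinates do not change, and $h_i\ge0$. Hence $h_{Z(z')}\ge h_Z-s$, and (12) holds whenever $s(y)\le\delta$. It remains to treat

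$$Y=\{y:\ \|y\|_2=1,\ \ h_F(y)<h_T(y)-\delta,\ \ s(y)>\delta\}.$$

*The remaining directions have long caps.* Let $y\in Y$, and let $p\in Z$ have depth zero. The segment from $p$ to a maximizer of $y^Tx$ over $T$ misses $F$. Therefore $p\in c+P$.

Let $\tau(y)$ be the least depth of a point of $Z$ on the boundary of $c+3P$, or $\infty$ if there is no such point. Then $\tau(y)>\delta$. Moreover,

$$Z(y,t)\subseteq c+3P\subseteq c+6B\qquad(t\le\tau(y)). \tag{13}$$

Indeed, the segment from $p$ to a point of this cap outside $c+3P$ would cross the boundary at depth less than $\tau(y)$.

Put $t_y=\min(\tau(y),s(y))>\delta$. For $j\ge0$, let $t=2^j\delta$, and consider the directions with $t\le t_y<2t$. There are two cases.

1. Suppose $t_y=\tau(y)$. The cap $Z(y,t_y)$ lies in $c+6B$. It contains $p$ and a boundary point of $c+3P$, so its diameter is at least 1, and $t_y\le12$. Proposition 2 applies with weights $z$ and $\rho=12$.

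2. Suppose $t_y=s(y)<\tau(y)$. Since $Z=A+Z(z-a)$, a translate of $A(y,t_y)$ lies in $Z(y,t_y)$. By (13), the diameter $D$ of $A(y,t_y)$ is at most 12. This cap contains the origin, whose depth in $A$ is $s(y)$, so $D\ge t_y$. Group these directions according to the number $\rho\in\{24,12,6,\dots\}$ with $\rho/4<D\le\rho/2$. Proposition 2 applies to each group, with weights $a$ and the ball $\frac\rho2B$.

The sum of $(\rho/t)^\kappa$ over the values of $\rho$ is geometric, because $\kappa\ge\frac12$. Also $a\le z$. Thus the directions at level $j$ are covered by $\lesssim(2^j\delta)^{-\kappa}$ sets, each a $C^d2^j\delta$-patch for $a$. Only finitely many levels occur.

*Dividing the budget.* Give each patch at level $j$ the integer $n=\lceil\Gamma2^{j\nu}\rceil$, where $\Gamma\ge1$. The error (10) on the patch is then $\lesssim\Gamma^{-1/2}\,2^{j(1-b)}\delta$. Choose $\Gamma=C^d$ so large that this error is at most

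$$\delta^b(2^j\delta)^{1-b}\le\delta^bs(y)^{1-b}.$$

This gives (12) on $Y$. The number of forms plus the sum of the integers $n$ is

$$\lesssim\delta^{-\kappa}\Big(1+\sum_{j\ge0}2^{-j(\kappa-\nu)}\Big)\lesssim\delta^{-\kappa}.$$

So Proposition 3 applies if $C_2$ is large enough. ∎

### Proof of Theorems 2 and 3

Rescale so that $r=\frac12$. Put

$$\delta_j=2^{-j}\varepsilon/70,\qquad m_j=(C_2/\delta_j)^\kappa,\qquad \eta_j=2^{-7\kappa j/6},$$

and choose $J\ge1$ with $m_J\ge2N$.

For Theorem 2, the prescribed form is the total weight of the contacts, excluding the dummy sets $\{0\}$. For Theorem 3, choose $w_i\in W_i$ and prescribe the $d$ coordinates of $\sum_iz_iw_i$. We may then replace $W_i$ by $W_i-w_i$ and translate $c$, so that all the sets contain the origin.

**Algorithm 1: Rounding**

```
for j ← J, J−1, ..., 1 do
    if d ∈ {3,4} then                       // Theorem 2 only
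        z_i ← min(1, (1+η_j) z_i) for each contact i
        adjust the dummy weights to 1 − z_i
    z ← the mixed choice z′ of Proposition 4 with δ = δ_j, m = m_j
```

The increase of weights creates no new fractional coordinates, and $2^{-d}m_j\le m_{j-1}$. So phase $j$ starts with at most $m_j$ fractional coordinates, and at most $m_0$ remain at the end.

We claim that every point $u\in Z(z)\cap(c+B)$ at the start of phase $j$ is within distance $3\delta_02^{-j/8}$ of the sum at the end of the phase. It suffices to compare $y^Tu$ with the new support function, for each unit vector $y$. For $d\ge5$, both (11) and (12) give an error of at most $2\delta_j$.

For $d\in\{3,4\}$, let $z^+$ be the increased weights, and let $s$ be defined from the fractional part of $z^+$. Since $u\in Z(z^+)$, alternative (11) again gives an error of at most $2\delta_j$. For alternative (12), note that $z_i^+-z_i\ge\eta_jz_i^+/2$ for every contact that is fractional in $z^+$. Hence

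$$h_{Z(z^+)}(y)\ge y^Tu+\tfrac12\eta_js(y).$$

On the other hand, comparing $s$ with $\delta_j(2/\eta_j)^{1/b}$ shows that

$$\delta_j^bs^{1-b}\le\tfrac12\eta_js+\delta_j(2/\eta_j)^{(1-b)/b}.$$

In both dimensions $(1-b)/b=3/(4\kappa)\le\frac32$. The last term is therefore at most $3\delta_02^{-j/8}$, which proves the claim.

These errors sum to less than $34\delta_0<\varepsilon/2$. A point that starts in $c+\frac12B$ can thus be followed through all the phases without leaving $c+B$, and it moves by at most $\varepsilon r$. This proves Theorem 3.

For Theorem 2, the increases add a total weight of at most

$$\sum_{j\ge1}\eta_jm_j=m_0\sum_{j\ge1}2^{-\kappa j/6}\le17m_0.$$

Let $S$ consist of the contacts with positive final weight. Rounding these weights up to 1 can only enlarge the sum, and it adds at most $m_0$ to the total. So $|S|$ exceeds the original total weight by at most $18m_0\le(C/\varepsilon)^\kappa$. ∎

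## 7 A Matching Lower Bound

The example has strong contacts arranged around a cone, and weak contacts that press the object into the cone. The relaxation obtains the whole cone at almost no cost. A true grasp must pay for each edge.

Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$, and fix small $\eta,\theta>0$. Let $U$ be a finite set of unit vectors in $\mathbb R^{d-1}$ whose convex hull contains the centered ball of radius $1-\eta$. Take $n$ weak contacts $[0,-e_1]$. For each $u\in U$, take one strong contact

$$W_u=[0,L(1,\theta u)],\qquad L\ge2n.$$

The sum of all $N=n+|U|$ contacts contains a circular cone with apex $-ne_1$, height $L$ and slope $(1-\eta)\theta$. Using $z_i=k/N$ gives

$$\mathrm{LP}_k\ge\frac{kn}{n+|U|}\cdot\frac{(1-\eta)\theta}{\sqrt{1+\theta^2}}. \tag{14}$$

The ratio of the right side to $k\theta$ is arbitrarily close to 1 when $\eta,\theta$ are small and $n$ is large.

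Now let $S$ have $j$ weak and $m$ strong contacts, and let $0\le\sigma\le1$. The spherical cap $\{v:v^Tu\ge\sigma\}$ occupies at most a fraction $\frac12(1-\sigma^2)^\kappa$ of the unit sphere of $\mathbb R^{d-1}$. This follows by comparing surface areas, since the solid cap lies in the half-ball erected on its base.

If $m(1-\sigma^2)^\kappa<2$, some unit vector $v$ therefore has $v^Tu\le\sigma$ for every chosen $u$. The vector $y=(-\theta\sigma,v)$ has length at least 1. The chosen strong contacts have zero support in direction $y$, and each weak contact has support $\theta\sigma$. Hence

$$m(1-\sigma^2)^\kappa<2\quad\Longrightarrow\quad Q_\infty(S)\le j\theta\sigma. \tag{15}$$

Let $j+m=k$ and $\varepsilon=\frac12k^{-2/d}$. If $m\ge\varepsilon k$, apply (15) with $\sigma=1$. Otherwise $m(2\varepsilon)^\kappa<\frac12$, and we apply it with $\sigma=1-\varepsilon$. In both cases $Q_\infty(S)\le(1-\varepsilon)k\theta$. Together with (14), this completes the proof of Theorem 1. ∎

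### Sharpness of the rounding theorems

Let $\varepsilon<\frac14$, and suppose that $M$ extra contacts always suffice in (8). The argument of Section 4 gives $\gamma(d,k)\le2\varepsilon$ whenever $M\le\varepsilon k$. Take $k$ to be the largest integer less than $(4\varepsilon)^{-d/2}$. Then (7) forces

$$M>\varepsilon k\ge\tfrac18(4\varepsilon)^{-\kappa}.$$

For Theorem 3, let one weak contact form a menu by itself. Give each $u\in U$ the menu $\{e_1+W_u,\{0\}\}$, with weight $\eta/|U|$ on its first entry. For large $L$, the sum contains $rB$ with $r=(1-\eta)^2\theta/\sqrt{1+\theta^2}$.

A choice satisfying (9) for this ball has residual radius at least $(1-\varepsilon)r$, which exceeds $(1-2\varepsilon)\theta$ for small $\eta,\theta$. No entry $e_1+W_u$ can have weight 1, since the sum would then lie in $\{x_1\ge0\}$. The argument for (15), with $\sigma=1-2\varepsilon$, shows that at least $2(4\varepsilon)^{-\kappa}$ of these entries must have positive weight. All of them are fractional.

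## 8 Application to Towing

In the towing problem of [19], each candidate vehicle position has a convex set of wrenches in $\mathbb R^6$ containing the origin. We assume that these sets are compact. The vehicles must supply a steady wrench $w_{\rm load}$ and also reject disturbances. An arrangement has *margin* $r$ if its Minkowski sum contains $w_{\rm load}+rB$. A heavy payload makes this ball tiny compared with the sum.

Apply Theorem 2 with $c=w_{\rm load}$. If a fractional arrangement of $k$ vehicles has margin $r$, then a true arrangement of at most

$$k+C/\varepsilon^2$$

vehicles has margin $(1-\varepsilon)r$. The number of extra vehicles does not depend on $k$, the load or the geometry of the ropes. For a planar payload it is at most $C/\sqrt\varepsilon$.

If the vehicles differ, each has its own menu of wrench sets. For a spatial payload, Theorem 3 assigns a single position to all but $C/\varepsilon^2$ of them. The remaining vehicles stay fractional, and the margin is at least $(1-\varepsilon)r$.

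## 9 Conclusions

For $d\ge3$, the relaxation of contact selection is accurate to a relative error of order $k^{-2/d}$, and no better bound holds in general. Arbitrary convex friction models have the same worst-case order as segments. Rounding a Minkowski sum inside a ball costs no more, up to the constant $C$, than approximating a cone by its edges.

Our lower bound uses two very different force limits and unrestricted vectors in $\mathbb R^d$. Contacts with equal force limits on a physical surface may allow a smaller gap. We have also left out the case $d=2$, and the cases $d=3,4$ of Theorem 3.

## Appendix

### Proof of Proposition 1

We include the argument of [7] to show the dependence on $d$. Assume that $K$ is nonempty, and work inside the hyperplane. There $K$ lies in a ball of radius 6. The concentric sphere of radius 7 has a $\sqrt\delta$-net of size $\lesssim\delta^{-\kappa}$. Let $X$ be the image of this net under the nearest-point map $\pi$ onto $K$. Both $\pi$ and $\mathrm{id}-\pi$ are 1-Lipschitz.

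It suffices to consider a unit vector $y$ parallel to the hyperplane. Let $p\in K$ have depth zero, and let $g_0=p+sy$, with $s\ge1$, lie on the sphere. Then $\pi(g_0)=p$. Take a net point $g$ within $\sqrt\delta$ of $g_0$, and put $x=\pi(g)$. Since $(g-x)^T(p-x)\le0$,

$$s\,y^T(p-x)\le\big((g_0-p)-(g-x)\big)^T(p-x)\le\delta.\qquad∎$$

### Proof of Proposition 2

Rescale so that $\rho=1$. Put $G=K+B$ and $K_y=G(y,t)$.

*The caps have large volume.* The cap $K_y$ contains $K(y,t/2)+B(y,t/2)$. By (3), the first summand contains a segment of length $1/48$. The second contains a cylinder of height $t/4$ and radius $\sqrt t/2$. It therefore contains an ellipsoid with one semiaxis $t/8$ and the others $\sqrt t/2$. Every hyperplane projection of this ellipsoid has volume at least $\omega_{d-1}(t/8)(\sqrt t/2)^{d-2}$. Sweeping the ellipsoid along the segment gives

$$\operatorname{vol}K_y\gtrsim\omega_d\,t^{1+\kappa}. \tag{16}$$

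*Their union has small volume.* Since $K_y\subseteq K(y,t)+B$, all the caps $K_y$ lie in one ball $B'$ of radius $3/2$. Each of their points is within distance $t$ of the boundary of the convex body $G\cap B'$. The volume of their union is at most $t$ times the surface area of this body, and hence is $\lesssim\omega_dt$.

*The classes.* Let $x_y$ be the centroid of $K_y$, and put

$$M_y=(K_y-x_y)\cap(x_y-K_y),\qquad D_y=K_y-K_y.$$

Choose a maximal disjoint family among the sets $x_y+\frac12M_y$. By (4) and (16), it has $\lesssim t^{-\kappa}$ members. Assign each $y'\in Y$ to a member $y$ for which $x_y+\frac12M_y$ meets $x_{y'}+\frac12M_{y'}$. We show that the class of each member $y$ is a patch.

Let $x$ be a common point of the two sets. Then $x+\frac12M_y\subseteq G$, and $x$ has depth at most $t$ in direction $y'$. It follows that

$$h_{M_y}(y')\le2t,\qquad x_y\in x+\tfrac12M_y\subseteq G(y',2t). \tag{17}$$

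Taking difference sets and using (3), we get $M_y\subseteq2D_{y'}$. By symmetry, $M_{y'}\subseteq2D_y$. So (4) gives

$$\operatorname{vol}D_{y'}\lesssim\operatorname{vol}M_{y'}\lesssim\operatorname{vol}D_y\lesssim\operatorname{vol}M_y.$$

Put $E=4tM_y^\circ$ and $V=tD_{y'}^\circ$. The body $E$ depends only on the class, and it will be the unit ball of our norm. By (17), the inclusion $M_y\subseteq2D_{y'}$, and (5),

$$y'\in\tfrac12E,\qquad V\subseteq\tfrac12E,\qquad\operatorname{vol}V\gtrsim\operatorname{vol}E. \tag{18}$$

These relations imply that $\frac12V\supseteq\sigma E$ with $\sigma=C^{-d}$. To see this, note that a centered slab whose width is $\alpha$ times that of $E$ contains at most a fraction $d\alpha$ of the volume of $E$. The reason is that the central section of $E$ is the largest of its parallel sections, and $E$ contains a double cone over it. Thus $h_V/h_E\ge\operatorname{vol}V/(d\operatorname{vol}E)$ in every direction.

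*The sum is nearly linear near $y'$.* Let $g(v)=h_G(v)-v^Tx_y$. We claim that

$$g\le5t\quad\text{on }y'+V. \tag{19}$$

Let $e\in V$, and let $p\in G$ have depth zero in direction $y'$. If $u\in G$ has depth $s$ in this direction, then (3) gives $u-p\in\max(1,s/t)D_{y'}$. Therefore

$$(y'+e)^T(u-p)\le-s+\max(t,s)\le t.$$

By (17), $x_y$ has depth at most $2t$, so $(y'+e)^T(p-x_y)\le4t$. Adding the two bounds proves (19).

*The individual summands.* Write $x_y=\sum_ia_ip_i+u_0$, with $p_i\in W_i$ and $u_0\in B$. The functions $r_i(v)=h_i(v)-v^Tp_i$ are convex and nonnegative, and $\sum_ia_ir_i\le g$. Define

$$\Omega=\{v\in E:g(v)\le5t\},\qquad \mu_i=\frac1{\operatorname{vol}E}\int_\Omega r_i.$$

Then $\sum_ia_i\mu_i\le5t$. If $v\in y'+\frac12V$, then $v+\frac12V\subseteq\Omega$ by (18) and (19). Jensen's inequality on this set, together with (18), gives $r_i(v)\lesssim\mu_i$. In particular,

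$$0\le r_i\lesssim\mu_i\quad\text{on }y'+\sigma E,\ \text{ for every }y'\text{ in the class}.$$

Let $y',y''$ belong to the class, and put $\Delta=\|y''-y'\|_E$. If $\Delta\le\sigma$, convexity along the ray from $y'$ through $y''$ gives $r_i(y'')-r_i(y')\lesssim\mu_i\Delta/\sigma$. If $\Delta>\sigma$, the same bound follows from $r_i(y'')\lesssim\mu_i$. Exchanging $y'$ and $y''$ shows that $r_i$ is Lipschitz on the class with constant $L_i\lesssim\mu_i$. Hence $\sum_ia_iL_i\lesssim t$. ∎

### Proof of Proposition 3

We take at most $8d$ steps, and stop as soon as at most $2^{-d}m$ fractional coordinates remain. Each step will make at least one twelfth of the fractional coordinates zero. This is enough, since $(11/12)^8<\frac12$. A step will at most double any coordinate and will leave integral coordinates unchanged. So the current mixed choice $\tilde z$ always satisfies $\tilde z_i\lesssim a_i$ on its fractional coordinates.

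Suppose that $\tilde z$ has $\tilde m>2^{-d}m$ fractional coordinates. No menu has exactly one of them. We can therefore form a set $\mathcal P$ of at least $\tilde m/3$ disjoint pairs of fractional coordinates, each pair lying in one menu. For $e=(i,j)\in\mathcal P$, let $\alpha_e=\min(\tilde z_i,\tilde z_j)$. Given $\chi\in[-1,1]^{\mathcal P}$, set

$$\xi_i=\chi_e\alpha_e,\qquad\xi_j=-\chi_e\alpha_e,$$

with $\xi=0$ on unpaired coordinates. Then $\tilde z+\xi$ is a mixed choice. We require the $q$ forms to vanish on $\xi$.

Now fix one patch $Y$, with parameters $t,n$ and data $p_i,L_i$. Write $r_i(y)=h_i(y)-y^Tp_i$ and $\Lambda_e=\alpha_e(L_i+L_j)$. Then $\sum_e\Lambda_e\lesssim t$.

Require $\sum_i\xi_ip_i=0$, and require $\chi_e=0$ for the $n$ pairs with largest $\Lambda_e$. The other pairs satisfy $\sum\Lambda_e^2\lesssim t^2/n$. Define $f(y)\in\mathbb R^{\mathcal P}$ to be zero on the $n$ frozen pairs, and put $f(y)_e=\alpha_e(r_i(y)-r_j(y))$ on the others. For $y,y'\in Y$ we then have

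$$\sum_i\xi_ih_i(y)=\chi^Tf(y),\qquad\|f(y)-f(y')\|_2\lesssim\frac t{\sqrt n}\,\|y-y'\|. \tag{20}$$

For $s=0,1,\dots$, choose a net $\mathcal N_s\subseteq Y$ of mesh $2^{-s}n^{-1/d}$ in the norm of the patch, with $|\mathcal N_s|\le3^d2^{sd}n$. Require $\chi^Tf(y)=0$ on $\mathcal N_0$. For $s\ge1$ and $y\in\mathcal N_s$, let $y^*$ be a nearest point of $\mathcal N_{s-1}$, and require

$$|\chi^T(f(y)-f(y^*))|\le\lambda_s\|f(y)-f(y^*)\|_2,\qquad e^{-\lambda_s^2/16}=2^{-s(d+1)}. \tag{21}$$

This patch contributes at most $d+n+2\cdot3^dn\lesssim n$ to the left side of (6). For large $C_1$, the total over all patches and forms is at most $2^{-d}m/48\le|\mathcal P|/16$. So some $\chi$ satisfies all the requirements and has $\chi_e=\pm1$ on at least half of the pairs.

On each such pair, one of the two signs makes a coordinate of $\tilde z+\xi$ zero. All the requirements are symmetric in $\chi$. After replacing $\chi$ by $-\chi$ if necessary, at least $|\mathcal P|/4\ge\tilde m/12$ coordinates become zero.

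Finally, follow the map $y\mapsto y^*$ from any net point down to $\mathcal N_0$. By (20) and (21),

$$\Big|\sum_i\xi_ih_i(y)\Big|\lesssim\frac t{\sqrt n}\,n^{-1/d}\sum_{s\ge1}\lambda_s2^{-s}\lesssim t\,n^{-\beta}.$$

By continuity this holds on all of $Y$. Summing over at most $8d$ steps gives (10). ∎
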